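# Exact Worst-Case Behavior of the Maximum Likelihood Estimator for Non-Monotone Transitions (in a Two-Level Poissonian Smooth Change-Point Model)

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent Poisson processes whose intensity passes continuously, but not necessarily monotonically, from a constant level $a>0$ to a constant level $b>a$ near an unknown point $\theta$. The intensity stays between these levels and differs from a pure jump only on a shrinking interval, by $o(1/n)$ in $L^1$. Its total variation is at most $V_n\to+\infty$. We show that the worst-case error of the maximum likelihood estimator is exactly of order $m_n/n$, provided $m_n=o(n)$. Here $m_n=\ln V_n/\ln\ln V_n$ in general. Under the Hölder condition which gives the Bayesian estimators their usual rate $1/n$, it is $m_n=\log^*V_n$, the number of successive logarithms needed to bring $V_n$ down to $1$. In both cases, the possible limiting distributions of the normalized error are precisely the probability distributions on an explicit interval $[0,c^\star]$. In particular, the condition on the Skorokhod $M_1$ modulus of continuity used by Amiri and Dachian cannot be replaced by this Hölder condition.

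## 1 Introduction

In the likelihood ratio analysis method of Ibragimov and Khasminskii (1981), estimators are studied through the normalized likelihood ratio process. In change-point problems, this process is

$$
Z_n(u)=\frac{L\bigl(\theta+u/n,X^{(n)}\bigr)}{L\bigl(\theta,X^{(n)}\bigr)},
$$

where $L$ is the likelihood and $\theta$ is the true value of the parameter. For the Bayesian estimators (BEs), it suffices to have the convergence of the finite-dimensional distributions of $Z_n$ and two inequalities such as

$$
\mathbf E_\theta Z_n^{1/2}(u)\le \exp\bigl\{-\kappa\min\{|u|,u^2\}\bigr\}, \tag{1}
$$

$$
\mathbf E_\theta\bigl|Z_n^{1/2}(u)-Z_n^{1/2}(v)\bigr|^2\le C|u-v|. \tag{2}
$$

With any exponent greater than $1$ on the right side of (2), the same conditions would cover the maximum likelihood estimator (MLE). Change-point models have exactly the exponent $1$, and the trajectories of $Z_n$ must then be controlled separately. For the pure (discontinuous) Poissonian change-point model, this is done in the Skorokhod topology $J_1$ (see Kutoyants (1998)).

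Amiri and Dachian (2021) replaced the jump of the intensity by a linear ramp of length $\delta_n$. When $n\delta_n\to0$, they proved (1) and (2) and showed that the BEs behave as in the pure model. The same conclusion for the MLE was obtained in Amiri and Dachian (2026) by means of the topology $M_1$. Their Theorem 10 requires a bound on the $M_1$ modulus of continuity of $Z_n^{1/2}$, called condition $(\mathcal A)$. In their Theorem 24, this bound comes from the monotonicity of the ramp.

For a ramp, $n\delta_n\to0$ means that the intensity is within $o(1/n)$ of the pure jump in $L^1$. We call any transition with this property *negligible*. Whatever its shape, it is asymptotically indistinguishable from a jump. One may therefore ask whether the result on the MLE extends to negligible transitions, at least to those satisfying (2), and if not, how much can be lost.

We answer this question for intensities which stay between two constant levels $0<a<b$. The departure from monotonicity is measured by a bound $V_n\to+\infty$ on the total variation. Put

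$$
m_n=\frac{\ln V_n}{\ln\ln V_n}\quad\text{if (2) is not imposed},\qquad m_n=\log^*V_n\quad\text{if (2) is imposed},
$$

and suppose that $m_n=o(n)$. Here $\log^*x$ is the smallest $k\ge0$ such that $x\le e_k$, where $e_0=1$ and $e_{k+1}=\exp(e_k)$. Our main result (Theorems 7 and 8) is that $n(\hat\theta_n-\theta)/m_n$ is always tight, and that its possible limiting distributions are exactly the distributions on $[0,c^\star]$, where

$$
c^\star=\frac{(b-a)\ln(b/a)}{b\,\bigl(b\ln(b/a)-b+a\bigr)}. \tag{3}
$$

Take, for instance, $V_n=n$. We obtain a model whose intensity has slope at most $n^2$, in which (1) and (2) hold and the BEs behave as in the pure model, while

$$
\frac{n}{\log^*n}\,(\hat\theta_n-\theta)\longrightarrow c^\star\quad\text{in probability}.
$$

No negligible transition satisfying (2) and having polynomially bounded variation gives a worse rate or a larger constant. The rate $1/n$ is preserved when the variation is bounded, but it can be lost under any bound $V_n\to+\infty$. The transition intervals in our examples have length of order $m_n/n$, so they lie just outside the regime $n\delta_n\to0$.

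Failures of the MLE are classical (see Le Cam (1990)). Baraud and Birgé (2018, Proposition 1) show that even a change of version of the densities can make it inconsistent. Their example uses spikes of unbounded height, whereas here a single event changes the log-likelihood ratio by at most $\ln(b/a)$. Birgé and Massart (1993) obtain suboptimal rates for minimum contrast estimators over large nonparametric classes, whereas our models have one shift parameter. As to upper bounds, bracketing arguments such as those of Wong and Shen (1995) lead here to the order $(\ln V_n)/n$. We know of no earlier result giving either of the exact rates above.

The paper is organized in four further sections. Section 2 describes the model and its likelihood ratio. Section 3 develops the tools, mainly a maximal inequality for Poisson shot noise and a matching construction. Section 4 states and proves the results on the MLE, and Section 5 discusses their consequences.

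## 2 Likelihood ratio of a negligible transition

Throughout the paper, $0<a<b$ are fixed, and

$$
r=b-a,\qquad \rho=\ln(b/a),\qquad \kappa_+=b\rho-r,\qquad \kappa_-=r-a\rho .
$$

Note that $\kappa_\pm>0$, $\kappa_++\kappa_-=r\rho$ and $c^\star=r\rho/(b\kappa_+)$. The Lebesgue measure of a set $B$ is denoted $|B|$. For a function $f$ on $\mathbb R$, we write $\mathrm{TV}(f)$ for its total variation and put

$$
\nabla_hf=f(\cdot+h)-f,\qquad [f]=\sup_{h>0}h^{-1/2}\|\nabla_hf\|_2 .
$$

The pure jump is $g_\star=a+r\mathbb 1_{[0,+\infty)}$.

**Definition 1.** *A sequence of continuous functions $g_n:\mathbb R\to[a,b]$ is a* negligible transition *if $g_n=g_\star$ outside $[-n\delta_n,n\delta_n]$ for some $\delta_n\to0$, and*

$$
\varepsilon_n=\|g_n-g_\star\|_1\longrightarrow0 .
$$

*It satisfies the* Hölder condition *if $\sup_n[g_n]<+\infty$.*

Let $0<\alpha<\beta<\tau$ and $\theta\in\Theta=(\alpha,\beta)$. The observation $X^{(n)}$ consists of $n$ independent Poisson processes on $[0,\tau]$ with intensity

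$$
\lambda^{(n)}_\theta(t)=g_n\bigl(n(t-\theta)\bigr),
$$

where $g_n$ is known. The MLE $\hat\theta_n$ is any measurable maximizer of the likelihood on $[\alpha,\beta]$. The ramp of Amiri and Dachian with constant baseline $a$ has $\varepsilon_n=rn\delta_n/2$ and $\mathrm{TV}(g_n)=r$. It satisfies the Hölder condition, since $[g_n]^2\le r\,\mathrm{TV}(g_n)$ for any transition.

Pool all the events and pass to the variable $x=n(t-\theta)$. After adding independent points outside the observation window, we obtain a Poisson process $N$ on $\mathbb R$ with intensity $g_n$. We introduce the *shot noise*

$$
W_f(u)=\int f(x-u)\,\mathrm dN(x)
$$

and the process

$$
\ell(u)=\begin{cases} ru-\rho N([0,u)), & u\ge0,\\ ru+\rho N([u,0)), & u<0.\end{cases}
$$

Put $f_n=\ln(g_n/g_\star)$ and $\mathbb U_n=[n(\alpha-\theta),n(\beta-\theta)]$. As soon as $\delta_n<\min\{\alpha,\tau-\beta\}$, the formula for the Poisson likelihood gives

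$$
\ln Z_n(u)=Y_n(u)-Y_n(0),\quad u\in\mathbb U_n,\qquad\text{where }Y_n=\ell+W_{f_n}. \tag{4}
$$

Thus $\hat u_n=n(\hat\theta_n-\theta)$ maximizes $Y_n$ on $\mathbb U_n$. We denote by $Z^\star$ the process $e^{\ell}$ when $N$ has intensity $g_\star$. Up to its values at the jump points, it is the limiting likelihood ratio of the pure model.

We will often use the exponential formula $\mathbf E\exp\int f\,\mathrm dN=\exp\int(e^f-1)\lambda\,\mathrm dx$ for a Poisson process of intensity $\lambda$.

**Proposition 2.** *For a negligible transition, the total variation distance between the distribution of $X^{(n)}$ and its counterpart in the pure model is at most $\varepsilon_n$. The finite-dimensional distributions of $Z_n$ converge to those of $Z^\star$, uniformly on compact subsets of $\Theta$. For large $n$, the inequality (1) holds on $\mathbb U_n$, and so does (2) under the Hölder condition.*

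*Proof.* Two Poisson processes can be coupled so as to differ with probability at most the $L^1$ distance between their intensities. This gives the first assertion. The second follows from this coupling, from (4), and from $\mathbf E|W_{f_n}(u)|\le b\varepsilon_n/a$.

By the exponential formula,

$$
\mathbf E_\theta\bigl(Z_n(u)Z_n(v)\bigr)^{1/2}=\exp\Bigl\{-\tfrac12\bigl\|\nabla_{|u-v|}\sqrt{g_n}\bigr\|_2^2\Bigr\}.
$$

Hence the left side of (2) is at most $[g_n]^2|u-v|/(4a)$, and that of (1) is at most $\exp\{-\|\nabla_{|u|}g_n\|_2^2/(8b)\}$. For $h\ge1$ and large $n$,

$$
\|\nabla_hg_n\|_2\ge r\sqrt h-2\sqrt{r\varepsilon_n}\ge r\sqrt h/2 .
$$

For $h<1$, taking $j=\lceil1/h\rceil$ gives $\|\nabla_hg_n\|_2\ge\|\nabla_{jh}g_n\|_2/j\ge rh/4$. This proves (1). ∎

Conversely, (2) implies the Hölder condition for large $n$: use the same identity for small $h$, and $\|\nabla_hg_n\|_2\le r\sqrt h+2\sqrt{r\varepsilon_n}$ otherwise.

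Under the Hölder condition, Theorem 1.10.2 of Ibragimov and Khasminskii (1981) therefore applies, just as in Amiri and Dachian (2021, Theorem 4). For the quadratic loss and a continuous positive prior density, the BE $\tilde\theta_n$ satisfies

$$
n(\tilde\theta_n-\theta)\Longrightarrow\frac{\int uZ^\star(u)\,\mathrm du}{\int Z^\star(u)\,\mathrm du},
$$

with convergence of all moments.

## 3 Some tools for the study of the maximum of a shot noise

At a fixed point $u$, the term $W_{f_n}(u)$ of (4) tends to zero. The MLE, however, depends on its maximum. In this section, $f$ is continuous and compactly supported.

### 3.1 Exponential moments

In this subsection, $N$ has constant intensity $b$, so that $W_f$ is stationary. For $s\ge1$, put

$$
\Lambda_s(f)=\frac1s\ln\mathbf E\exp\Bigl\{s\max_{0\le u\le1}W_f(u)\Bigr\}.
$$

Hölder's inequality gives

$$
\Lambda_1\Bigl(\sum_j\phi_j\Bigr)\le\sum_j\Lambda_{s_j}(\phi_j)\qquad\text{whenever }\sum_j\frac1{s_j}\le1 . \tag{5}
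$$

**Theorem 3.** *Let $A>0$ and $V\ge1$. Suppose that $0\le f\le\rho$, $\|f\|_1\le A$ and $\mathrm{TV}(f)\le AV$.*

*(i) As $V\to+\infty$, we have, uniformly in $f$,*

$$
\Lambda_1(f)\le(\rho+o(1))\,\frac{\ln V}{\ln\ln V}.
$$

*(ii) If moreover $[f]\le A$, then*

$$
\Lambda_1(f)\le\rho\log^*V+C,
$$

*where $C$ depends only on $A$, $b$ and $\rho$.*

The idea of (ii) is to split $f$ into at most $\log^*V$ bands of scales, each of which contributes essentially no more than one event does. A single band is handled by the following lemma, based on the classical bracketing and chaining arguments.

**Lemma 4.** *Let $|f|\le\rho$ and $s\ge1$.*

*(i) For any integer $q\ge1$,*

$$
s\Lambda_s(f)\le\ln q+\frac b\rho\,e^{s\rho}\Bigl(\|f\|_1+\frac{\mathrm{TV}(f)}q\Bigr).
$$

*(ii) If $\int f=0$ and $D(f)=\sum_{i\ge0}2^{i/2}\|\nabla_{2^{-i}}f\|_2$, then*

$$
s\Lambda_s(f)\le s\rho+\frac b{\rho^2}\,e^{s\rho}\|f\|_2^2+2\ln\bigl(1+s\sqrt b\,D(f)\bigr).
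$$

*Proof.* (i) Let $f^\sharp(x)=\max_{0\le u\le1/q}|f(x-u)|$. It is at most $|f(x)|$ plus the variation of $f$ on $[x-1/q,x]$, so $\|f^\sharp\|_1\le\|f\|_1+\mathrm{TV}(f)/q$. Cutting $[0,1]$ into $q$ equal intervals, we get

$$
e^{s\Lambda_s(f)}\le q\,\mathbf Ee^{sW_{f^\sharp}(0)}=q\exp\Bigl\{b\int\bigl(e^{sf^\sharp}-1\bigr)\Bigr\}.
$$

It remains to use $e^{sy}-1\le e^{s\rho}y/\rho$ for $0\le y\le\rho$.

(ii) Put $\xi(u)=e^{sW_f(u)/2}$ and $U=\mathbf E\xi^2(u)$. Since $\int f=0$ and $e^{sy}-1-sy\le e^{s\rho}y^2/\rho^2$ for $|y|\le\rho$,

$$
\ln U\le b\rho^{-2}e^{s\rho}\|f\|_2^2 .
$$

The exponential formula also gives $\mathbf E\,\xi(u)\xi(u+h)=U\exp\{-\frac b2\|\nabla_he^{sf/2}\|_2^2\}$. Therefore

$$
\mathbf E|\xi(u+h)-\xi(u)|^2\le Ub\,\bigl\|\nabla_he^{sf/2}\bigr\|_2^2\le Ubs^2e^{s\rho}\|\nabla_hf\|_2^2 .
$$

Any dyadic point of $[0,1]$ is reached from $0$ using, for each $i\ge0$, at most one of the $2^i$ steps of the grid of mesh $2^{-i}$. By the continuity of $\xi$ and Minkowski's inequality,

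$$
\Bigl(\mathbf E\max_{[0,1]}\xi^2\Bigr)^{1/2}\le\sqrt U\,\bigl(1+s\sqrt b\,e^{s\rho/2}D(f)\bigr)\le\sqrt U\,e^{s\rho/2}\bigl(1+s\sqrt b\,D(f)\bigr).
$$

Taking logarithms concludes the proof. ∎

*Proof of Theorem 3.* For (i), apply Lemma 4(i) with $q=\lceil V\rceil$ and $e^{s\rho}=\ln V/\ln\ln V$. Then $s\Lambda_s(f)\le(1+o(1))\ln V$, while $s\sim\rho^{-1}\ln\ln V$ and $\Lambda_1(f)\le\Lambda_s(f)$.

For (ii), put

$$
t_0=\max\{100,8\rho\},\qquad t_{j+1}=\exp\sqrt{t_j},\qquad w_j=e^{-t_j}.
$$

By induction, $t_{j+1}\ge2t_j$ and $t_j\ge100\,e_j^2$. So the smallest $k\ge0$ with $t_k\ge2\ln V$ satisfies $k\le\log^*V$. Introduce the averages

$$
\bar f_j(x)=\frac1{w_j}\int_0^{w_j}f(x+y)\,\mathrm dy .
$$

They take values in $[0,\rho]$ and have the same integral as $f$. As $\bar f_j'=w_j^{-1}\nabla_{w_j}f$, the hypothesis $[f]\le A$ yields

$$
\|\bar f_j-f\|_2\le A\sqrt{w_j},\qquad\|\nabla_h\bar f_j\|_2\le A\min\bigl\{\sqrt h,\ h/\sqrt{w_j}\bigr\}. \tag{6}
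$$

We write $f=\phi_0+\dots+\phi_{k+1}$, where $\phi_0=\bar f_0$, $\phi_j=\bar f_j-\bar f_{j-1}$ for $1\le j\le k$, and $\phi_{k+1}=f-\bar f_k$. All these functions are bounded by $\rho$ in absolute value.

For the first term, $\|\phi_0\|_1\le A$ and $\mathrm{TV}(\phi_0)\le2A/w_0$. With $s_0=2$ and $q=1$, Lemma 4(i) gives $\Lambda_{s_0}(\phi_0)\le C$.

For $1\le j\le k$, we have $\int\phi_j=0$ and, by (6),

$$
\|\phi_j\|_2^2\le4A^2e^{-t_{j-1}},\qquad D(\phi_j)\le2A\sum_{i\ge0}\min\bigl\{1,(2^iw_j)^{-1/2}\bigr\}\le Ct_j .
$$

With $s_j=t_{j-1}/\rho$, Lemma 4(ii) gives

$$
\Lambda_{s_j}(\phi_j)\le\rho+\frac\rho{t_{j-1}}\bigl(C+2\ln(1+Ct_{j-1}t_j)\bigr)\le\rho+\frac{C'}{\sqrt{t_{j-1}}} .
$$

For the last term, $\|\phi_{k+1}\|_1\le AVw_k$ and $\mathrm{TV}(\phi_{k+1})\le2AV$. Take $s_{k+1}=t_k/(2\rho)$ and $q=\lceil1/w_k\rceil$ in Lemma 4(i). Since $Ve^{-t_k/2}\le1$, we obtain

$$
\Lambda_{s_{k+1}}(\phi_{k+1})\le\frac{2\rho}{t_k}\Bigl(t_k+1+\frac{3Ab}\rho\Bigr)\le C .
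$$

Finally, $\sum_j1/s_j\le1/2+4\rho/t_0\le1$ and $\sum_{j\ge0}t_j^{-1/2}<+\infty$. So (5) gives $\Lambda_1(f)\le\rho k+C$. ∎

### 3.2 Dependence on the intensity

A gain which is the same everywhere does not move the MLE. We therefore need to compare the maxima of $W_f$ on the two sides of the change-point.

**Lemma 5.** *Let $0\le f\le\rho$, let $I$ be a compact interval, and let $S=\max_IW_f$. Denote by $\mu_a$ and $\mu_b$ the expectations of $S$ under the constant intensities $a$ and $b$. Then $\mu_a\ge(a/b)\mu_b$. Moreover, under any intensity bounded by $b$, we have $\mathbf ES\le\mu_b$ and $\operatorname{Var}S\le\rho\mu_b$.*

*Proof.* Start from a process of intensity $b$ and keep each point independently with probability $a/b$. Given the initial process, the expectation of the thinned shot noise is $a/b$ times the initial shot noise. Evaluating this at a maximizer of the latter gives $\mu_a\ge(a/b)\mu_b$. The bound $\mathbf ES\le\mu_b$ holds because adding points cannot decrease $S$.

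The Poincaré inequality and the Mecke equation (Last and Penrose (2017), Theorems 18.7 and 4.1) give, for a square-integrable functional of a Poisson process,

$$
\operatorname{Var}S(N)\le\mathbf E\sum_{x\in N}\bigl(S(N)-S(N\setminus\{x\})\bigr)^2 .
$$

If $u^*$ maximizes $W_f$ on $I$, then $0\le S(N)-S(N\setminus\{x\})\le f(x-u^*)\le\rho$. Hence the sum is at most $\rho S(N)$. ∎

### 3.3 Functions catching every finite configuration

We now build a function with small support, a translate of which equals $1$ at any $k$ prescribed points. The translation is determined one scale at a time, as in the digit-by-digit construction of universal tuples by Alon, Bukh and Sudakov (2009, Theorem 2.1). To keep $[\,\cdot\,]$ small, we combine this idea with the logarithmic cutoff functions familiar from critical Sobolev embeddings.

**Lemma 6.** *Let $J_1,\dots,J_k$ be intervals, not necessarily distinct, of length at most $L$, where $L\ge3$. Let $0<\sigma\le1/2$, let $K_1,\dots,K_k$ be positive integers, and put*

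$$
p_1=1,\qquad p_{j+1}=\sigma2^{-K_j}p_j .
$$

*There exists a continuous piecewise linear function $Q:\mathbb R\to[0,1]$ such that:*

*(i) $Q$ vanishes at distance greater than $2$ from $\bigcup_jJ_j$, and $|\{Q>0\}|\le4\sigma kL$;*

*(ii) $Q$ is $(2/p_{k+1})$-Lipschitz, and $[Q]\le60L\sum_j(p_jK_j)^{-1}$;*

*(iii) for any $x_1\in J_1,\dots,x_k\in J_k$, there exists $y\in[-1,1]$ with $Q(x_j-y)=1$ for all $j$.*

*Proof.* Let $\omega(x)=\min\{1,(2-|x|)_+\}$ and

$$
\omega_j(x)=\frac1{K_j}\sum_{i=1}^{K_j}\omega\Bigl(\frac{2^ix}{\sigma p_j}\Bigr).
$$

This function equals $1$ for $|x|\le p_{j+1}$, vanishes for $|x|\ge\sigma p_j$, and is $(1/p_{j+1})$-Lipschitz. The $L^2$ norms of $\omega(\cdot/w)$ and of its derivative are at most $2\sqrt w$ and $\sqrt{2/w}$. Thus

$$
\|\nabla_h\omega(\cdot/w)\|_2\le4\sqrt h\,\min\bigl\{\sqrt{w/h},\sqrt{h/w}\bigr\}.
$$

Summing over $w$ in a geometric progression of ratio $2$ gives $[\omega_j]\le30/K_j$.

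Let $Q_j$ be the sum of the functions $\omega_j(\cdot-z)$ over those $z\in p_j\mathbb Z$ which are within distance $1$ of $J_j$. There are at most $2L/p_j$ terms, and their supports have disjoint interiors. Put $Q=\min\{1,\sum_jQ_j\}$. Truncation does not increase increments and $p_{j+1}\le p_j/4$, so (i) and (ii) follow.

For (iii), put $y_1=0$, and choose successively $y_{j+1}$ such that

$$
|y_{j+1}-y_j|\le p_j/2\qquad\text{and}\qquad x_j-y_{j+1}\in p_j\mathbb Z .
$$

All the $y_j$ belong to $[-1,1]$, so $x_j-y_{j+1}$ is one of the points $z$ used in $Q_j$. The number $y=y_{k+1}$ satisfies $|y-y_{j+1}|\le p_{j+1}$, and hence $Q_j(x_j-y)=1$. ∎

## 4 Application to the maximum likelihood estimator

Fix a sequence $V_n\to+\infty$. We treat two cases simultaneously.

- In the *unrestricted case*, $\mathscr G$ is the class of negligible transitions with $\mathrm{TV}(g_n)\le V_n$ for large $n$, and $m_n=\ln V_n/\ln\ln V_n$.
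- In the *Hölder case*, $\mathscr G$ consists of those among them which satisfy the Hölder condition, and $m_n=\log^*V_n$.

We put $\hat v_n=n(\hat\theta_n-\theta)/m_n$. Both theorems below hold for any choice of the MLE, uniformly with respect to $\theta$ in any compact $\mathbb K\subset\Theta$.

**Theorem 7.** *Suppose $m_n=o(n)$, and let $(g_n)\in\mathscr G$. Then $\limsup_n\mathbf E_\theta|\hat v_n|^p<+\infty$ for all $p>0$, and for all $\epsilon>0$,*

$$
\mathbf P_\theta\bigl(-\epsilon\le\hat v_n\le c^\star+\epsilon\bigr)\longrightarrow1 .
$$

**Theorem 8.** *Suppose $m_n=o(n)$, and let $\pi$ be any probability distribution on $[0,c^\star]$. There exists $(g_n)\in\mathscr G$ such that*

$$
\hat v_n\Longrightarrow\pi,
$$

*with convergence of all moments. Moreover, for large $n$, the function $g_n$ is piecewise linear and $V_n$-Lipschitz, and one can take $\delta_n=c^\star m_n/n$. In the Hölder case, $[g_n]\le r+o(1)$.*

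Together, these theorems give the exact worst-case risk: for all $p>0$,

$$
\max_{(g_n)\in\mathscr G}\ \limsup_{n\to+\infty}\ \Bigl(\frac n{m_n}\Bigr)^p\,\mathbf E_\theta|\hat\theta_n-\theta|^p=(c^\star)^p .
$$

Since $\pi$ may be non-degenerate, the loss of rate cannot in general be repaired by subtracting a deterministic bias.

Before giving the proofs, let us explain the constant. By Theorem 3, a fine adjustment of $u$ increases the log-likelihood by at most about $\rho m_n$. By Lemma 5, a fraction $a/b$ of any such gain is already available just to the left of the true value. The net gain is thus at most $r\rho m_n/b$, while moving to the right costs $\kappa_+$ per unit of length.

In the proofs, we write $m$ for $m_n$.

### 4.1 Establishing the upper bound

*Proof of Theorem 7.* Let $\chi(x)=\min\{1,(-x)_+\}$ and

$$
F_n=\chi\ln(g_n/a),\qquad G_n=\mathbb 1_{[0,+\infty)}\ln(b/g_n).
$$

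Both functions take values in $[0,\rho]$ and have $L^1$ norm at most $\varepsilon_n/a$. The function $F_n$ is continuous, has compact support in $(-\infty,0]$, and satisfies $\mathrm{TV}(F_n)\le\mathrm{TV}(g_n)/a+\rho$ and $[F_n]\le[g_n]/a+\rho$. So, in both cases, Theorem 3 gives

$$
\Lambda_1(F_n)\le(\rho+o(1))\,m . \tag{7}
$$

We have $F_n-G_n\le f_n\le F_n+\rho\mathbb 1_{[-1,0)}$ and $\ell(u)+\rho N([u-1,u))=\ell(u-1)+r$. Hence

$$
\ell(u)+W_{F_n}(u)-W_{G_n}(u)\le Y_n(u)\le\ell(u-1)+r+W_{F_n}(u). \tag{8}
$$

We first localize the MLE. For $k\in\mathbb Z$, put $S_k=\max_{[k,k+1]}W_{F_n}$. If $\hat u_n\in[k,k+1]$, then $Y_n(\hat u_n)\ge Y_n(0)\ge-W_{G_n}(0)$. As $\ell(u)-ru$ is nonincreasing, (8) implies

$$
\ell(k-1)+2r+S_k+W_{G_n}(0)\ge0 .
$$

By the inequalities of Markov and Hölder, the probability of this event is at most

$$
e^{r/2}\bigl(\mathbf Ee^{\ell(k-1)/2}\bigr)^{1/2}\bigl(\mathbf Ee^{S_k}\bigr)^{1/4}\bigl(\mathbf Ee^{W_{G_n}(0)}\bigr)^{1/4}.
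$$

Put $\kappa_0=(\sqrt b-\sqrt a)^2/2$. The exponential formula gives $\mathbf Ee^{\ell(u)/2}\le e^{-\kappa_0|u|+C\varepsilon_n}$ and $\mathbf Ee^{W_{G_n}(0)}\le e^{\varepsilon_n}$. Also $\mathbf Ee^{S_k}\le e^{\Lambda_1(F_n)}$, since $F_n\ge0$ and $g_n\le b$. Summing over $k$, we obtain

$$
\mathbf P_\theta(|\hat u_n|>x)\le C\exp\bigl\{\Lambda_1(F_n)/4-\kappa_0x/2\bigr\},\qquad x>0. \tag{9}
$$

Together with (7), this proves the assertion on the moments.

Put $R=1+\max\{\rho/\kappa_0,c^\star\}$. As $m=o(n)$, we have $[-Rm,Rm]\subset\mathbb U_n$ for large $n$ and all $\theta\in\mathbb K$. By (7) and (9), with probability tending to $1$, the point $\hat u_n$ belongs to $[-Rm,Rm]$ and maximizes $Y_n$ there. By the coupling of Proposition 2, we may also suppose that $N$ has intensity $g_\star$. After this *reduction*, our estimates no longer depend on $\theta$.

Fix $0<\eta<1$, and cover $[-Rm,Rm]$ by a bounded number of the intervals $I_j=[j\eta m,(j+1)\eta m]$. Let $\mu_a$ and $\mu_b$ be as in Lemma 5 for $F_n$ and an interval of length $\eta m$. Jensen's inequality and (7) give

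$$
\mu_b\le\ln\lceil\eta m\rceil+\Lambda_1(F_n)\le(\rho+o(1))\,m,
$$

and so, by Lemma 5,

$$
\mu_b-\mu_a\le\frac rb\,\mu_b\le(\kappa_+c^\star+o(1))\,m . \tag{10}
$$

The same lemma and Chebyshev's inequality yield $\max_{I_j}W_{F_n}\le\mu_b+o_{\mathbf P}(m)$ for each $j$. For $j<0$, only the points of the negative half-line are involved, so $\max_{I_j}W_{F_n}=\mu_a+o_{\mathbf P}(m)$. Using (8) and the uniform law of large numbers for $N$, we get, uniformly in $u$,

$$
Y_n(u)\le\begin{cases}\mu_b-\kappa_+u+o_{\mathbf P}(m),&0<u\le Rm,\\ \mu_a-\kappa_-|u|+o_{\mathbf P}(m),&-Rm\le u\le0.\end{cases} \tag{11}
$$

It remains to bound the maximum of $Y_n$ from below. Let $u'$ be the smallest maximizer on $I_{-1}=[-\eta m,0]$ of

$$
u\longmapsto\int_{x<-\eta m}F_n(x-u)\,\mathrm dN(x).
$$

Then $W_{F_n}(u')\ge\max_{I_{-1}}W_{F_n}-\rho N(I_{-1})$ and $\ell(u')\ge-r\eta m$. On $I_{-1}$, the process $W_{G_n}$ involves only the points of $[-\eta m,+\infty)$, which are independent of $u'$. Hence $\mathbf EW_{G_n}(u')\le b\|G_n\|_1\to0$, and (8) gives

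$$
Y_n(\hat u_n)\ge Y_n(u')\ge\mu_a-(r+a\rho)\eta m-o_{\mathbf P}(m).
$$

Comparing with (11) and using (10), we conclude that

$$
-\frac{(r+a\rho)\eta}{\kappa_-}-o_{\mathbf P}(1)\le\hat v_n\le c^\star+\frac{(r+a\rho)\eta}{\kappa_+}+o_{\mathbf P}(1).
$$

As $\eta$ is arbitrary, the theorem is proved. ∎

**Remark 9.** The inequality (9) holds for any negligible transition and large $n$. If $\mathrm{TV}(g_n)$ is bounded, then so is $\Lambda_1(F_n)$, by Lemma 4(i) with $s=q=1$. In this case, the MLE keeps the rate $1/n$, with exponential tails.

### 4.2 Constructing a transition with a prescribed limiting distribution

*Proof of Theorem 8.* We first suppose that $\pi$ gives positive masses $\pi_0,\dots,\pi_d$ to points

$$
0=c_0<c_1<\dots<c_d<c^\star,\qquad d\ge1 .
$$

*Step 1: the transition.* Put $\gamma=\kappa_+/(r\rho)\in(0,1)$, so that $b\gamma c^\star=1$. Let $z_0=0$, and let $z_1,\dots,z_d$ be real constants, to be chosen in Step 4. Define

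$$
T_n=\bigcup_{i=1}^d\Bigl[c_i-\gamma(c_i-c_{i-1})-\frac{z_i-z_{i-1}}{r\rho\sqrt m},\ c_i\Bigr],\qquad B_n=-mT_n .
$$

Let $T$ be the set obtained from $T_n$ by omitting the terms in $1/\sqrt m$. Its components are disjoint, lie in $(0,c_d]$, and satisfy $b|T|=c_d/c^\star<1$. Fix $\eta>0$ such that $(1+\eta)b|T|<1-\eta$.

For large $n$, cut $B_n$ into intervals, called *cells*, with lengths between $L/2$ and $L=\ln^2m$. Form a list $J_1,\dots,J_k$ in which each cell $J$ appears $\lceil(1+\eta)b|J|\rceil$ times. For large $n$,

$$
k\le\bigl((1+\eta)b+2/L\bigr)\,m|T_n|\le(1-\eta)m .
$$

Let $Q$ be given by Lemma 6 with $\sigma=1/(m\ln^3m)$, so that $|\{Q>0\}|\le4/\ln m$. The integers $K_j$ are chosen as follows.

In the unrestricted case, take $K_j=1$. Since $m\ln m\sim\ln V_n$,

$$
\ln(1/p_{k+1})=k\ln(2m\ln^3m)\le(1-\eta+o(1))\ln V_n .
$$

In the Hölder case, take successively $K_j=\lceil m^2/p_j\rceil$. Then $[Q]\le60L/m\to0$. For large $n$, the numbers $h_j=m^2/p_j$ satisfy $h_j\ge m^2\ge1/\sigma$, and so

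$$
h_{j+1}=h_j\,\sigma^{-1}2^{K_j}\le2h_j^2\,2^{h_j}\le e^{h_j}.
$$

Therefore $\log^*h_{k+1}\le k+\log^*(m^2)<m=\log^*V_n$, which gives $1/p_{k+1}<V_n/m^2$.

In both cases, the Lipschitz constant of $Q$ is $o(V_n)$. We put

$$
g_n(x)=a+rQ(x)+r\min\{1,(mx)_+\}.
$$

For large $n$, the function $Q$ vanishes on $[0,+\infty)$, so $g_n$ takes values in $[a,b]$. It differs from $g_\star$ only on a subset of $[-c^\star m,c^\star m]$ of measure $o(1)$. Its derivative is $o(V_n)$ and vanishes almost everywhere outside this subset, so $\mathrm{TV}(g_n)\le V_n$. Finally, $[g_n]\le r+r[Q]$. Taking any ramp for the finitely many remaining $n$, we obtain an element of $\mathscr G$ with all the announced deterministic properties.

*Step 2: comparison with a simpler process.* We make the same reduction as in the proof of Theorem 7, and put

$$
\bar Y_n(u)=\ell(u)+\rho N(u+B_n).
$$

Up to a term not depending on $u$, this is the log-likelihood of a model whose intensity equals $b$ on the whole of $B_n$.

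Let $\nu_n$ be the largest number of points of $N$ in a subinterval of length $2$ of $[-3Rm,3Rm]$. A union bound gives $\nu_n=O_{\mathbf P}(\ln m)$. We have $f_n\le\rho$ within distance $2$ of $B_n$, and $f_n\le0$ elsewhere. Hence

$$
Y_n(u)\le\bar Y_n(u)+2d\rho\nu_n,\qquad|u|\le Rm .
$$

For each cell $J$ and each $i$, Chernoff's bound gives

$$
\mathbf P\bigl(N(mc_i+J)>(1+\eta)b|J|\bigr)\le e^{-c\ln^2m},
$$

where $c>0$ depends only on $\eta$ and $b$. There are $O(m)$ such events, so with probability tending to $1$, none occurs. In that case, for each $i$, Lemma 6(iii) provides $y\in[-1,1]$ such that $f_n(x-mc_i-y)=\rho$ for *every* point $x$ of $N$ in $mc_i+B_n$. As $f_n\ge-\rho\mathbb 1_{[0,1]}$, it follows that

$$
Y_n(mc_i+y)\ge\bar Y_n(mc_i)-r-2\rho\nu_n .
$$

Since $\hat u_n=m\hat v_n$ maximizes $Y_n$, we obtain

$$
\bar Y_n(m\hat v_n)\ge\max_{0\le i\le d}\bar Y_n(mc_i)-O_{\mathbf P}(\ln m). \tag{12}
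$$

*Step 3: asymptotics of $\bar Y_n$.* We write

$$
\bar Y_n(mv)=m\rho a|T_n|+m\Gamma_n(v)+\sqrt m\,\xi_n(v),
$$

where $\xi_n$ is centered and

$$
\Gamma_n(v)=\begin{cases}-\kappa_+v+r\rho\,|T_n\cap[0,v]|,&v\ge0,\\ \kappa_-v,&v<0.\end{cases}
$$

The function $\Gamma_n$ has slope $\kappa_-$ on $(-\infty,0)\cup T_n$ and slope $-\kappa_+$ elsewhere. So $c_i$ maximizes $\Gamma_n$ on a neighborhood not depending on $n$, and the definition of $T_n$ gives

$$
\Gamma_n(c_i)=z_i/\sqrt m .
$$

Moreover, $\Gamma_n$ converges uniformly to a continuous function which vanishes at $c_0,\dots,c_d$ and is negative elsewhere.

The variable $\xi_n(v)$ is a linear combination of the normalized centered counts of $N$ on $d+1$ intervals. By the functional central limit theorem for the Poisson process, $\xi_n$ is bounded in probability and asymptotically equicontinuous on $[-R,R]$. Also, $(\xi_n(c_i))_{0\le i\le d}$ converges in distribution to a centered Gaussian vector $(\zeta_i)$ with

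$$
\mathbf E\zeta_i\zeta_j=\rho^2\int\psi_i\psi_j\,g_\star,\qquad\psi_i=\mathbb 1_{c_i-T}-\mathbb 1_{[0,c_i]} .
$$

This distribution does not depend on $z_1,\dots,z_d$.

It is also non-degenerate. Indeed, for $i<d$, the support of $\psi_i$ begins at $c_i-c_d$, and these points are distinct and negative. The function $\psi_d$ vanishes on $(-\infty,0)$, and is nonzero because $|T|<c_d$. So the $\psi_i$ are linearly independent in $L^2$.

Dividing (12) by $m$, we see that the distance from $\hat v_n$ to $\{c_0,\dots,c_d\}$ tends to zero in probability. Let $c_{i_n}$ be the nearest of these points. With probability tending to $1$, we have $\Gamma_n(\hat v_n)\le\Gamma_n(c_{i_n})$. Dividing (12) by $\sqrt m$ and using the equicontinuity, we get

$$
z_{i_n}+\xi_n(c_{i_n})\ge\max_j\bigl(z_j+\xi_n(c_j)\bigr)-o_{\mathbf P}(1).
$$

As the variables $z_j+\zeta_j$ are almost surely distinct, it follows that

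$$
\mathbf P(i_n=i)\longrightarrow\mathbf P\Bigl(z_i+\zeta_i=\max_j(z_j+\zeta_j)\Bigr). \tag{13}
$$

*Step 4: choice of the constants $z_i$.* That such shifts can produce any positive probabilities is known in discrete choice theory (see Norets and Takahashi (2013)). We include the short argument. On the set $\{z_0=0\}$, consider

$$
\Phi(z)=\mathbf E\max_j(z_j+\zeta_j)-\sum_j\pi_jz_j .
$$

This function is continuous, and $\Phi(z)\ge(\min_j\pi_j)(\max_jz_j-\min_jz_j)$. So it attains its minimum. Since ties have probability zero, dominated convergence shows that $\partial\Phi/\partial z_i$ is the right side of (13) minus $\pi_i$. At a minimizer, the limit in (13) thus equals $\pi_i$ for $i\ge1$, and hence also for $i=0$. With this choice, $\hat v_n\Longrightarrow\pi$.

*Step 5: arbitrary $\pi$.* The distributions considered so far are weakly dense among those on $[0,c^\star]$. Take such distributions $\pi^{(j)}\Longrightarrow\pi$ and the corresponding transitions $g_n^{(j)}$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_j$, the function $g_n^{(j)}$ has the following properties:

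- it satisfies the bounds on the variation, the Lipschitz constant and $\delta_n$;
- $\|g_n^{(j)}-g_\star\|_1\le1/j$ and, in the Hölder case, $[g_n^{(j)}]\le r+1/j$;
- the distribution of $\hat v_n$ is within Prokhorov distance $1/j$ of $\pi^{(j)}$, for any choice of the MLE and all $\theta\in[\alpha+1/j,\beta-1/j]$.

Put $g_n=g_n^{(j)}$ for $n_j\le n<n_{j+1}$, and take any ramp for $n<n_1$. Then $(g_n)\in\mathscr G$ and $\hat v_n\Longrightarrow\pi$. The convergence of moments follows from the moment bounds of Theorem 7. ∎

## 5 Conclusion and discussion

Consider the transition given by Theorem 8 in the Hölder case, with $\pi$ concentrated at $c^\star$. By Proposition 2, its likelihood ratio satisfies (1) and (2) and has the same finite-dimensional limit as for the fast ramp. Nevertheless, for every fixed $A$,

$$
\mathbf P_\theta\Bigl(\sup_{|u|>A}Z_n(u)\ge1\Bigr)\longrightarrow1 .
$$

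So the tail bound and the $M_1$ tightness given by Theorem 10 of Amiri and Dachian (2026) both fail. Their condition $(\mathcal A)$ therefore cannot be replaced by (2), even for a shift family of continuous intensities bounded away from zero and infinity. Likewise, their Theorem 24 does not extend from fast ramps to all negligible transitions.

Theorem 7 shows what can be retained in the two-level model. Although (2) does not ensure tightness, it reduces the worst-case loss of the MLE from a factor $\ln V_n/\ln\ln V_n$ to a factor $\log^*V_n$.

We have supposed throughout that the two levels are constant and that the intensity stays between them. A decreasing transition reduces to our setting by time reversal. We have not determined the exact constants for a non-constant baseline or for transitions which overshoot the two levels. It would also be interesting to obtain the corresponding results for i.i.d. observations.
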